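# Limits of Consistency for Periodic Maximum Entropy Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which images Noll's maximum entropy restoration process is $L^1$-consistent. The model is periodic, the blur is injective, and the smoothing kernels and tolerances are fixed in advance subject to Noll's conditions. For a square mask of irrational side, and for a larger class of blurs of mixed type, all images with a given histogram are restored if and only if the histogram has finite entropy. If its entropy is infinite, then for a Baire generic image with that histogram the error tends to the maximal value 2 along a sequence of mesh sizes, even without noise. In contrast, for a class of elliptic blurs containing the exponential point spread function, the same process restores every integrable image almost surely.

**Key words:** Image restoration, maximum entropy method, consistency, counterexample, rearrangements, $L\log L$.

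## 1 Motivation

Noll [11] restores a blurred and noisy picture by first smoothing the samples and then minimizing the Boltzmann–Shannon entropy among the images compatible with them. His consistency theorem concerns strictly positive images whose logarithm lies in $H^3$ and satisfies a source condition. We investigate how far this class can be enlarged.

We use the periodic form of the model. Let $\Omega=\mathbb R^2/\mathbb Z^2$. An *image* is an element of the set $\mathcal D$ of probability densities on $\Omega$, and its entropy is $\mathcal I(u)=\int u\log u\in[0,\infty]$. A *blur* is a bounded Borel function $q\in\mathcal D$ such that $\hat q(n)\ne0$ for all $n\in\mathbb Z^2$ and

$$\int_\Omega\sup_{|y|\le t}|q(x+y)-q(x)|\,dx\le Ct\qquad(t>0).\tag{1.1}$$

Lipschitz functions and indicator functions of polygons satisfy (1.1).

For $h=1/N$, let $\Omega_h$ be the grid of mesh $h$. Put $\|z\|_h^2=h^2\sum_{x\in\Omega_h}z(x)^2$, and let $Q_hu$ be the restriction of $q*u$ to $\Omega_h$. The true image $\bar u$ is observed through $v_h=Q_h\bar u+e_h$. For each $h$, the entries of $e_h$ are uncorrelated, with mean zero and variance $\sigma_e^2\ge0$. The restoration $\bar u_h$ solves

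$$P_h(z)\qquad\begin{array}{ll}\text{minimize}&\mathcal I(u)\\ \text{subject to}&u\in\mathcal D,\quad\|Q_hu-z\|_h\le\epsilon_h\end{array}$$

for the smoothed data $z=k_h*v_h$. Here the weights $k_h(r)\ge0$ sum to one and are indexed by a complete set of residues $r\in\mathbb Z^2$ modulo $N$. Put $\rho_h^2=\sum k_h(r)^2$ and $\theta_h=\sum k_h(r)|r|$. We call the deterministic sequence $(k_h,\epsilon_h)$ *admissible* if it satisfies the conditions of [11, Theorem 5.1]:

$$(i)\ \ \sum_h\frac{\rho_h^2}{\epsilon_h^2}<\infty\qquad(ii)\ \ \frac{h\theta_h}{\epsilon_h}\to0\qquad(iii)\ \ \epsilon_h\to0.\tag{1.2}$$

An admissible sequence is fixed throughout.

Smoothness is known to be unnecessary for entropy methods. Convergence in $L^1$ for solutions of finite entropy was proved by Borwein and Lewis [2] for moment problems, by Amato and Hughes [1] for the residual method, and by Eggermont [6] for the penalized method. The argument carries over to $P_h$ (Proposition 2.2). Finite entropy remains the standing assumption in the survey [5, §3], while work on rates, such as [7, 15], assumes more. One may ask whether this assumption merely reflects the compactness argument used in the proofs.

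The answer depends on the shape of the blur.

* For blurs of *mixed type* (Section 4), finite entropy cannot be replaced by any weaker condition on the histogram of the image. For every histogram of infinite entropy, a generic image with that histogram has $\|\bar u_h-\bar u\|_1\to2$ along a subsequence (Theorem 5.1). This class contains the square masks of irrational side, which are continuous versions of the mask used in the experiments of [11]. It also contains every convex polygonal mask with a horizontal side, at all but countably many sizes.
* For *elliptic* blurs (Section 6), such as the periodization of $e^{-|x|/a}$, no hypothesis on $\bar u\in\mathcal D$ is needed (Theorem 6.2).

We know of no earlier version of either result. They parallel a classical contrast in differentiation theory. Averages over discs recover every integrable function. Averages over axis-parallel rectangles recover functions in $L\log L$, by Jessen, Marcinkiewicz and Zygmund [9], and fail in larger Orlicz classes, by Saks [14].

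The building block of our counterexample is modelled on the staircase of H. Bohr used in that theory. We combine it with the product formula for decomposable graphical models [10] and with Riesz products. The positive result uses an iteration over scales of the kind familiar from elliptic regularity [8].

## 2 Duality

We need the following standard facts. The functional $\mathcal I$ is strictly convex on its domain and has weakly compact sublevel sets in $L^1$; see [2]. The divergence $d(u,p)=\int u\log(u/p)$ of two densities satisfies Pinsker's inequality $\|u-p\|_1^2\le2d(u,p)$.

Suppose $\|Q_hu-z\|_h<\epsilon_h$ for some $u\in\mathcal D$. By approximation, the same inequality holds for a continuous positive density. Convex duality ([3], [11, §2]) then shows that $P_h(z)$ has a unique solution $u_z$, and that

$$u_z=\exp(Q_h^*\lambda+\mu),\qquad z-Q_hu_z=\epsilon_h\frac{\lambda}{\|\lambda\|_h}\quad\text{if }\lambda\ne0.\tag{2.1}$$

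Here $\mu\in\mathbb R$ and $Q_h^*\lambda=h^2\sum_{x\in\Omega_h}\lambda(x)q(x-\cdot)$.

Let $z^\flat$ be the extension of an array $z$ which is constant on each pixel, so that $\|z^\flat\|_2=\|z\|_h$. Put $S_hu=\sum_rk_h(r)u(\cdot-hr)$. Then $Q_hS_hu=k_h*Q_hu$. Moreover $S_hu\to u$ in $L^1$, since $h\theta_h\to0$.

**Lemma 2.1** *For every blur and every $\bar u\in\mathcal D$ the following hold.*

(a) *$\sum_hh^2/\epsilon_h^4<\infty$. In particular, $h=o(\epsilon_h^2)$.*

(b) *For bounded $g$, $\|k_h*Q_hg-Q_hg\|_h\le C\|g\|_\infty h\theta_h$.*

(c) *For small $h$, any two densities $u,u'$ feasible for the same program $P_h(z)$ satisfy $|\hat q(n)|\,|\hat u(n)-\hat u'(n)|\le3\epsilon_h$ for all $n$.*

(d) *With probability one, $\|k_h*e_h\|_h=o(\epsilon_h)$. On this event, $S_h\bar u$ is feasible and $\bar u_h$ exists for small $h$, and each Fourier coefficient of $\bar u_h$ tends to that of $\bar u$.*

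**Proof.** (a) At least half of the mass of $k_h$ lies in $|r|\le2\theta_h$. The Cauchy–Schwarz inequality therefore gives $1/2\le(4\theta_h+1)\rho_h$. Since $\rho_h\to0$, we have $h\le10h\theta_h\rho_h\le\epsilon_h\rho_h$ for small $h$. Now use (1.2)(i).

(b) By (1.1), $q*g$ has Lipschitz constant at most $C\|g\|_\infty$.

(c) Let $w=u-u'$. By (1.1), $\|(Q_hw)^\flat-q*w\|_1\le Ch\|w\|_1$. Hence $\|q*w\|_1\le2\epsilon_h+2Ch\le3\epsilon_h$.

(d) We have $E\|k_h*e_h\|_h^2=\sigma_e^2\rho_h^2$, so $\sum_h\|k_h*e_h\|_h^2/\epsilon_h^2$ is almost surely finite. The other assertions follow from $k_h*v_h=Q_hS_h\bar u+k_h*e_h$ and (c). □

For completeness, we give the argument of [1, 2] in the present setting.

**Proposition 2.2** *For every blur, $\mathcal I(\bar u)<\infty$ implies $\|\bar u_h-\bar u\|_1\to0$ with probability one.*

**Proof.** On the event in Lemma 2.1(d), we have $\mathcal I(\bar u_h)\le\mathcal I(S_h\bar u)\le\mathcal I(\bar u)$ for small $h$. Weak compactness and the convergence of the Fourier coefficients give $\bar u_h\rightharpoonup\bar u$. By Pinsker's inequality,

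$$\tfrac18\|\bar u_h-\bar u\|_1^2\le\tfrac12\mathcal I(\bar u_h)+\tfrac12\mathcal I(\bar u)-\mathcal I\big(\tfrac12(\bar u_h+\bar u)\big).$$

The upper limit of the right side is at most zero, by weak lower semicontinuity. □

## 3 A Discrete Model

Give the cube $\{-1,1\}^L$ its uniform probability, with mean $\mathbb E$. The Walsh coefficients of a function $\Phi$ on the cube are $\hat\Phi(S)=\mathbb E[\Phi(\sigma)\prod_{l\in S}\sigma_l]$, for $S\subset\{1,\dots,L\}$.

Attach to the coordinates real *positions* $t_1<\dots<t_L$, no two of which differ by exactly 1. Call $S$ *short* if $|t_l-t_{l'}|<1$ for all $l,l'\in S$. The short sets will correspond to the frequencies which survive the blur. Two densities $V\ge0$ and $G>0$ on the cube form a *matched pair* if

$$\hat G(S)=\hat V(S)\ \text{ for short }S,\qquad\widehat{\log G}(S)=0\ \text{ for all other }S.\tag{3.1}$$

Our first lemma shows that a bright point of mass $2^{-m}$ in $V$ can distort $G$ on a set of measure comparable to $m2^{-m}$.

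**Lemma 3.1** *Let $m\ge3$, $L=2m$ and $t_l=l/(m-\frac12)$. The density*

$$V=1-2^{-m}+2^m\,1_{\{\sigma\equiv1\}}$$

*belongs to a matched pair $(V,G)$ with $\mathbb E\sqrt G\le1-(m-2)2^{-m}/120$.*

**Proof.** Put $\delta=2^{-m}$. A set is short exactly when it lies in one of the windows $A_i=\{i,\dots,i+m-1\}$, $1\le i\le m+1$. Let $B_i=A_i\cap A_{i+1}$. The marginal density of $V$ on a set $A$ of coordinates is

$$p_A=1-\delta+\delta2^{|A|}1_{\{\sigma\equiv1\text{ on }A\}}.$$

Define $G=\prod_{i=1}^{m+1}p_{A_i}\big/\prod_{i=1}^mp_{B_i}$. The second condition in (3.1) is immediate. For any $j$,

$$G=p_{A_j}\prod_{i<j}\frac{p_{A_i}}{p_{B_i}}\prod_{i\ge j}\frac{p_{A_{i+1}}}{p_{B_i}}.$$

Average successively over $\sigma_1,\dots,\sigma_{j-1}$, and then over $\sigma_{2m},\dots,\sigma_{j+m}$. Each averaging removes one quotient. Thus $G$ is a density with marginal $p_{A_j}$ on $A_j$, which gives the first condition.

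For $2\le i\le m-1$, consider the event that $\sigma\equiv1$ on $B_i$ and $\sigma_i=\sigma_{i+m}=-1$. It has probability $2^{-m-1}$. At most $m-2$ coordinates remain on either side, so $B_i$ is the only run of at least $m-1$ ones. Consequently these $m-2$ events are disjoint, and on each of them

$$G=\frac{(1-\delta)^2}{3/2-\delta}\le\frac23.$$

The claim follows from $1-\mathbb E\sqrt G=\frac12\mathbb E(1-\sqrt G)^2$ and $(1-\sqrt{2/3})^2>1/30$. □

For integrable functions on possibly different probability spaces, write $u\prec f$ if they have the same mean and $\int(u-y)_+\le\int(f-y)_+$ for all $y\in\mathbb R$.

**Lemma 3.2** *Let $f\in\mathcal D$ have infinite entropy, and let $\eta>0$. For some $L$ and some positions there is a matched pair with $V\prec f$ and $\mathbb E\sqrt G<\eta$.*

**Proof.** Put $\tau(y)=\int(f-y)_+$. For $m\ge3$ let

$$\Delta_m=\tau(4^{m+1})-\tau(4^{m+2}),\qquad K_m=\lfloor2^m\Delta_m\rfloor\le2^m.$$

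For large $y$ we have $\sum_{j\ge3}(y-4^{j+1})_+\ge cy\log y$. Hence $\sum_m(m-2)\Delta_m=\sum_{j\ge3}\tau(4^{j+1})=\infty$. Rounding down loses only a convergent series, so

$$\sum_m(m-2)K_m2^{-m}=\infty.\tag{3.2}$$

For $3\le m\le m_0$, take $K_m$ copies of the pair in Lemma 3.1. Place all these pairs $(V_\nu,G_\nu)$ on disjoint blocks of coordinates, shifting the positions of the $\nu$th block by $4\nu$. Every short set then lies in a single block. Therefore

$$V=1+\sum_\nu(V_\nu-1),\qquad G=\prod_\nu G_\nu$$

satisfy (3.1). By independence and (3.2), $\mathbb E\sqrt G<\eta$ when $m_0$ is large.

Write $V=1-D+\sum_mY_m$. Here $Y_m$ is $2^m$ times the number of blocks with parameter $m$ on which $\sigma\equiv1$, and $D=\sum_m\mathbb EY_m$. We have

$$0\le Y_m\le4^m,\qquad\mathbb EY_m\le\Delta_m,\qquad D\le\tau(4^4)\le1.$$

In particular, $V\ge0$. We check $\mathbb E(V-y)_+\le\tau(y)$ in three ranges.

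* If $y\le1-D$, then $\mathbb E(V-y)_+=1-y\le\tau(y)$.
* If $1-D\le y\le4^4$, then $\mathbb E(V-y)_+\le D\le\tau(y)$.
* If $4^{j+1}\le y\le4^{j+2}$ with $j\ge3$, then $1+\sum_{m\le j}Y_m\le y$. Hence $\mathbb E(V-y)_+\le\sum_{m>j}\Delta_m=\tau(4^{j+2})\le\tau(y)$. □

## 4 Deterministic Estimates

We say that a blur is of *mixed type* if there are $s_1,s_2>0$ and a nonempty open interval $\Gamma\subset(0,\infty)$ with the following properties.

**(M1)** $|\hat q(n)|\le C|n_1|^{-s_1}|n_2|^{-s_2}$ whenever $|n_1|,|n_2|\ge2$ and $\log|n_2|/\log|n_1|\in\Gamma$.

**(M2)** For each $\delta>0$, as $R_1,R_2\to\infty$ with $\log R_2/\log R_1\in\Gamma$,

$$\#\{n:\ |n_1|\le R_1,\ |n_2|\le R_2,\ |\hat q(n)|<(R_1^{s_1}R_2^{s_2})^{-1-\delta}\}=o(R_1R_2).$$

The *mask* of a bounded planar set is the periodization of its normalized indicator function.

**Proposition 4.1** *The mask of an axis-parallel square of irrational side is a blur of mixed type. If $\Pi$ is a convex polygon with a horizontal side, so is the mask of $a\Pi$ for all but countably many $a>0$.*

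**Proof.** In both cases take $s_1=s_2=1$ and $\Gamma=(2,3)$. For a square of side $a$,

$$|\hat q(n)|=\prod_{i=1}^2\left|\frac{\sin\pi an_i}{\pi an_i}\right|.$$

This never vanishes and satisfies (M1). Condition (M2) follows from the equidistribution of $(an_1,an_2)$ modulo 1.

For the polygon, the function $a\mapsto\int_\Pi e^{-2\pi ian\cdot x}dx$ is entire and nonzero at 0. Thus $\hat q$ has no zeros once countably many $a$ are excluded.

Apply the divergence theorem in the vertical direction. If $n_1\neq0$ and $|n_2/n_1|$ is large, each nonhorizontal side contributes $O(n_2^{-2})$, and we obtain

$$|a\Pi|\,\hat q(n)=\frac{T(an)}{4\pi^2n_1n_2}+O(n_2^{-2}),\qquad T(\xi)=\sum_v\pm e^{-2\pi i\xi\cdot v}.\tag{4.1}$$

The sum runs over the distinct endpoints of the horizontal sides. This proves (M1).

Let the vectors $w,w'$ list $\mathbb Z$-bases of the groups generated by the first and second coordinates of these endpoints. Then $T(an)$ is the value of a nonzero trigonometric polynomial at $(an_1w,an_2w')$. For all but countably many $a$, Weyl's criterion shows that these points are equidistributed as $R_1,R_2\to\infty$. The zero set of the polynomial has measure zero. Hence, outside an arbitrarily small proportion of the box, $n_1\ne0$ and both $|T(an)|$ and $|n_2|/R_2$ are bounded below. At these points (4.1) gives $|\hat q(n)|\ge c/(R_1R_2)$, because $R_2>R_1^2$. This proves (M2). □

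The next lemma realizes any system of short sets by frequencies, at every sufficiently small tolerance.

**Lemma 4.2** *Let $q$ be of mixed type. Fix positions $t_1,\dots,t_L$ and an integer $J\ge1$. There are $\gamma>0$ and vectors $n^1,\dots,n^L\in\mathbb Z^2$, the vectors depending on $h$, such that $n(\kappa)=\sum_l\kappa_ln^l$ has the following properties.*

(a) *$|n(\kappa)|\to\infty$ as $h\to0$, for each fixed $\kappa\in\mathbb Z^L\setminus\{0\}$.*

(b) *For all small $h$, all $0<|\kappa|_\infty\le J$ and all $n'\in\mathbb Z^2$ with $|n'|_\infty\le J$,*

$$\begin{aligned}|\hat q(n(\kappa))|&\ge\epsilon_h^{1-\gamma}&&\text{if }\operatorname{supp}\kappa\text{ is short},\\ |\hat q(n(\kappa)+n')|&\le\epsilon_h^{1+\gamma}&&\text{otherwise}.\end{aligned}$$

**Proof.** Choose $a\in(0,1)$ with $(1-a)s_1/(as_2)\in\Gamma$, and put

$$a_l=a+\omega t_l,\qquad b_l=1-a-\omega-\omega t_l.$$

Take $\omega>0$ so small that these numbers are positive and $b_is_1/(a_js_2)\in\Gamma$ for all $i,j$. Let $R_l=\epsilon_h^{-a_l/s_1}$ and $R'_l=\epsilon_h^{-b_l/s_2}$. Choose the $n^l$ independently and uniformly among the lattice points of $[R_l,2R_l]\times[R'_l,2R'_l]$.

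Let $i$ and $j$ be the least and greatest elements of $\operatorname{supp}\kappa$. As $h\to0$, the first coordinate of $n(\kappa)$ is dominated by the term with $l=j$, and the second by the term with $l=i$. This gives (a) for every outcome.

For $\kappa,n'$ as in (b) and small $h$, the two coordinates of $n(\kappa)+n'$ have moduli in $[R_j/2,3JR_j]$ and $[R'_i/2,3JR'_i]$, respectively. Moreover,

$$R_j^{-s_1}(R'_i)^{-s_2}=\epsilon_h^{\,1+\omega(t_j-t_i-1)}.\tag{4.2}$$

If the support is not short, the exponent exceeds 1, and (M1) gives the required upper bound.

If the support is short, the exponent is less than 1. Condition on all random coordinates except the first of $n^j$ and the second of $n^i$. Then $n(\kappa)$ is uniform on at least $R_jR'_i/4$ points of the box with half-sides $3JR_j$ and $3JR'_i$. Apply (M2), with $\delta$ so small that $1+\delta$ times the exponent in (4.2) remains below 1. The required lower bound holds with probability tending to one.

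Only finitely many $\kappa$ occur in (b). Hence one $\gamma$ works for all of them, and a suitable outcome exists for every small $h$. □

Write $\mathcal C(f)=\{u\in\mathcal D:u\prec f\}$, a convex set. We use $\int\sqrt u$ to measure concentration: if it is small, $u$ is nearly black on most of $\Omega$.

**Proposition 4.3** *Let $q$ be of mixed type, let $f\in\mathcal D$ have infinite entropy, and let $\eta>0$. Let $\mathcal W\subset L^1$ be weakly open and meet $\mathcal C(f)$. For every sufficiently small $h$ there is $U_h\in\mathcal W\cap\mathcal C(f)$ such that*

$$\|z-k_h*Q_hU_h\|_h\le\epsilon_h/2\quad\Longrightarrow\quad\int_\Omega\sqrt{u_z}<\eta.\tag{4.3}$$

**Proof.** *1. Choices independent of $h$.* By Jensen's inequality, Fejér means preserve $\mathcal C(f)$. Thus there are a trigonometric polynomial $u_1\in\mathcal C(f)$ and $\beta\in(0,1)$ such that

$$u_0=(1-\beta)u_1+\beta\in\mathcal W.$$

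Put $M=\max u_0\ge1$ and $\varrho=\beta/M$. The density $1-\varrho+\varrho f$ has infinite entropy. Applying Lemma 3.2 to it gives a matched pair $(V,G)$ with

$$W:=1+(V-1)/\varrho\prec f,\qquad\mathbb E\sqrt G<\eta/2.$$

Let $\Psi=\log G$, and define $\eta'>0$ by $6\sqrt{\eta'}=\eta^2/4$.

Let $\chi$ be a Fejér mean of $\operatorname{sign}\sin2\pi y$. It is a trigonometric polynomial of mean zero with $|\chi|\le1$. For a function $\Phi$ on the cube and $y\in\mathbb T^L=(\mathbb R/\mathbb Z)^L$, put

$$\Phi^\chi(y)=\mathbb E\Big[\Phi(\sigma)\prod_l(1+\sigma_l\chi(y_l))\Big]=\sum_S\hat\Phi(S)\prod_{l\in S}\chi(y_l).\tag{4.4}$$

For each $y$, this is a weighted average of the values of $\Phi$. As the order of $\chi$ grows, the joint distribution of $(G^\chi,\Psi^\chi)$ tends to that of $(G,\Psi)$. We may therefore fix $\chi$ so that

$$\int\sqrt{G^\chi}<\eta/2,\qquad\int G^\chi(\log G^\chi-\Psi^\chi)+\log\int e^{\Psi^\chi}<\eta'.\tag{4.5}$$

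Finally, choose a real trigonometric polynomial $\psi_0$ with $\|\psi_0-\log u_0\|_\infty\le\eta'$. Let $J$ bound the degrees of $\chi$ and $u_0$.

*2. Transfer to $\Omega$.* With the vectors of Lemma 4.2, set $\Phi_h(x)=\Phi^\chi(n^1\cdot x,\dots,n^L\cdot x)$. Since $\chi$ has mean zero, the term $S$ in (4.4) contributes only frequencies $n(\kappa)$ with $\operatorname{supp}\kappa=S$ and $|\kappa|_\infty\le J$. Its coefficients do not depend on $h$. Lemma 4.2(a) gives

$$\int\Phi_h=\int u_0\Phi_h=\mathbb E\Phi\tag{4.6}$$

for small $h$ and all $\Phi$. For continuous $H$ it also gives, by trigonometric approximation,

$$\int_\Omega H(x,n^1\cdot x,\dots,n^L\cdot x)\,dx\to\int_{\Omega\times\mathbb T^L}H.\tag{4.7}$$

Define

$$U_h=u_0V_h,\qquad g=u_0G_h,\qquad\psi=\psi_0+\Psi_h.$$

For small $h$, the functions $U_h$ and $g$ are densities, bounded independently of $h$. By the Riemann–Lebesgue lemma, $U_h\rightharpoonup u_0$. Hence $U_h\in\mathcal W$ for small $h$.

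Jensen's inequality in (4.4), together with (4.6), gives $W_h\prec W$. The function $W'=1+(u_0/M)(W_h-1)$ has mean 1 and lies pointwise between 1 and $W_h$. Thus $(W'-y)_+\le(W_h-y)_+$ for $y\ge1$, and $(y-W')_+\le(y-W_h)_+$ for $y\le1$. Since the means agree, $W'\prec W_h\prec f$. Consequently

$$U_h=(1-\beta)u_1+\beta W'\in\mathcal C(f).$$

*3. The density $g$ is feasible.* By (3.1), $g-U_h=u_0(G-V)_h$ involves only frequencies $n(\kappa)+n'$ for which $\operatorname{supp}\kappa$ is not short. Lemma 4.2(b) gives $\|q*(g-U_h)\|_\infty=O(\epsilon_h^{1+\gamma})$. For $z$ as in (4.3) and small $h$, Lemma 2.1(b) now yields

$$\|Q_hg-z\|_h\le O(h\theta_h)+O(\epsilon_h^{1+\gamma})+\epsilon_h/2<\epsilon_h.$$

In particular, $\mathcal I(u_z)\le\mathcal I(g)$.

*4. The solution is close to $g$.* By (3.1), each nonzero frequency of $\psi$ is either one of the fixed frequencies of $\psi_0$, or is $n(\kappa)$ with short support. Lemmas 2.1(c) and 4.2(b) therefore give

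$$\int\psi\,(u_z-g)=O(\epsilon_h)+O(\epsilon_h^\gamma),\tag{4.8}$$

uniformly in $z$. Put $p=e^\psi/\int e^\psi$. By (4.5) and (4.7), for small $h$,

$$d(g,p)\le2\eta'+\int u_0G_h(\log G_h-\Psi_h)+\log\int u_0e^{\Psi_h}<3\eta'.$$

By (4.8), again for small $h$,

$$d(u_z,p)=d(g,p)+\mathcal I(u_z)-\mathcal I(g)-\int\psi\,(u_z-g)<4\eta'.$$

Pinsker's inequality gives $\|u_z-g\|_1\le6\sqrt{\eta'}=\eta^2/4$. Also, $\int\sqrt g\to\int\sqrt{u_0}\int\sqrt{G^\chi}<\eta/2$ by (4.7). Hence, for small $h$,

$$\int\sqrt{u_z}\le\int\sqrt g+\|u_z-g\|_1^{1/2}<\eta.\qquad\square$$

## 5 Divergence Theorem

Let $\mathcal R(f)$ be the set of images with the same histogram as $f$, that is, the same distribution under Lebesgue measure. It is closed in $L^1$, and hence a complete metric space. We use two further properties.

**(R1)** *$\mathcal R(f)$ is weakly dense in $\mathcal C(f)$.* Every $u\prec f$ is the image of $f$ under a doubly stochastic operator (Ryff [13]). Every such operator is a weak limit of operators induced by invertible measure-preserving maps (Brown [4]).

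**(R2)** *The weak and norm topologies coincide on $\mathcal R(f)$.* Indeed, for $u,u'\in\mathcal R(f)$,

$$\int e^{-u}(u'-u)=\int\big[e^{-u'}-e^{-u}+e^{-u}(u'-u)\big].$$

Fix $u$. If the left side tends to zero along a sequence of $u'$, strict convexity of $e^{-y}$ forces $u'\to u$ in measure. Scheffé's lemma then gives convergence in $L^1$. Thus every ball about $u$ contains a relative weak neighbourhood.

**Theorem 5.1** *Let $q$ be a blur of mixed type, let $(k_h,\epsilon_h)$ be admissible, and let $f\in\mathcal D$ have infinite entropy. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal R(f)$ such that each $\bar u\in\mathcal G$ admits a deterministic sequence $h_j\to0$ along which, with probability one,*

$$\bar u_{h_j}\to0\ \text{ in measure},\qquad\|\bar u_{h_j}-\bar u\|_1\to2.$$

*Neither $\mathcal G$ nor these sequences depend on the noise law. The case $\sigma_e=0$ is included.*

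**Proof.** Consider the set of $u\in\mathcal R(f)$ for which some $h<1/j$ satisfies

$$\|z-k_h*Q_hu\|_h\le\epsilon_h/4\quad\Longrightarrow\quad\int\sqrt{u_z}<1/j.\tag{5.1}$$

Let $\mathcal O_j$ be its interior in $\mathcal R(f)$. We show that $\mathcal O_j$ is dense.

By (R2), a nonempty open subset of $\mathcal R(f)$ has the form $\mathcal W\cap\mathcal R(f)$ with $\mathcal W$ weakly open. Choose $h<1/j$ and $U_h$ by Proposition 4.3, with $\eta=1/j$. Since $Q_h$ has finite rank, the set

$$\{u\in\mathcal W:\ \|Q_h(u-U_h)\|_h<\epsilon_h/4\}$$

is weakly open. It contains $U_h$, so it meets $\mathcal R(f)$ by (R1). Every point of the intersection satisfies (5.1), by (4.3). This proves density.

By Baire's theorem, $\mathcal G=\bigcap_j\mathcal O_j$ is a dense $G_\delta$. For $\bar u\in\mathcal G$, choose $h_j<1/j$ satisfying (5.1). By Lemma 2.1(d), almost surely $\int\sqrt{\bar u_{h_j}}<1/j$ for all large $j$. Thus $\bar u_{h_j}\to0$ in measure. Dominated convergence gives

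$$\|\bar u_{h_j}-\bar u\|_1=2-2\int\min(\bar u_{h_j},\bar u)\to2.\qquad\square$$

Together with Proposition 2.2, this gives an exact criterion.

**Corollary 5.2** *For a blur of mixed type, an admissible sequence and $f\in\mathcal D$, the following are equivalent.*

1. *$\mathcal I(f)<\infty$.*
2. *$\|\bar u_h-\bar u\|_1\to0$ almost surely for every $\bar u\in\mathcal R(f)$.*
3. *$\|\bar u_h-\bar u\|_1\to0$ in probability for a nonmeagre set of $\bar u\in\mathcal R(f)$.*

**Remark.** No condition $\int\Phi(\bar u)<\infty$, with $\Phi\geq 0$ finite and $\Phi(y)=o(y\log y)$, ensures consistency for these blurs, even if $\bar u\ge1/2$. Choose $y_j$, $j\ge1$, with $\log y_j\ge2^{j+1}$ and $\Phi(y_j)\le2^{-j}y_j\log y_j$. Let the density $f$ equal $y_j$ on disjoint sets of measure $1/(y_j\log y_j)$ and be constant elsewhere. Then $f\ge1/2$ and $\int\Phi(f)<\infty$, but $\mathcal I(f)=\infty$.

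## 6 Stochastic Convergence

We call a blur *elliptic* if it is Lipschitz and $|\hat q(n)|^{-2}=P(n)$ for a polynomial $P$ satisfying

$$c(1+|n|)^{2s}\le P(n)\le C(1+|n|)^{2s}\qquad(n\in\mathbb Z^2),$$

with an integer $s\ge3$. The periodization of $(2\pi a^2)^{-1}e^{-|x|/a}$ is an example, with $P(n)=(1+4\pi^2a^2|n|^2)^3$. The class is closed under convolution.

Since $P$ is real and even, there are real constants $b_{\beta\beta'}$ such that, for real $\phi,\zeta\in H^s(\Omega)$,

$$B(\phi,\zeta):=\sum_nP(n)\hat\phi(n)\overline{\hat\zeta(n)}=\sum_{|\beta|,|\beta'|\le s}b_{\beta\beta'}\int\partial^\beta\phi\,\partial^{\beta'}\zeta.$$

Put $q^+(x)=q(-x)$. Convolution with $q^+$ is an isomorphism from $L^2$ onto $H^s$, and

$$B(q^+*w,q^+*w')=\int ww',\qquad B(1,\zeta)=\int\zeta.\tag{6.1}$$

Let $D_a$ be the disc of radius $a$ about the origin. For $0<r<1/2$, define

$$B_r(F,Z)=\sum b_{\beta\beta'}r^{2s-|\beta|-|\beta'|}\int_{D_1}\partial^\beta F\,\partial^{\beta'}Z.$$

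The coefficients are bounded uniformly in $r$. Rescaling $B(\zeta,\zeta)\ge c\|\nabla^s\zeta\|_2^2$ and using Poincaré's inequality gives $B_r(Z,Z)\ge c\|Z\|_{H^s}^2$ on $H_0^s(D_1)$, also uniformly in $r$.

**Lemma 6.1** *There are constants $K,C$, depending only on $P$, with the following property. Let $0<r<1/2$ and $F\in H^s(D_1)$, and let $p\ge K$ be bounded and measurable. If*

$$\Big|B_r(F,Z)+\int_{D_1}pFZ\Big|\le T\|Z\|_{H^s}\qquad\text{for all }Z\in H_0^s(D_1),$$

*then $\|F\|_{H^s(D_{1/2})}\le2^{-2s-2}\|F\|_{H^s(D_1)}+CT$.*

**Proof.** Put $X=\|F\|_{H^s(D_1)}+T$. Let $\chi$ be a smooth cutoff supported in $D_a$, $a\le1$. In $B_r(F,\chi^2F)-B_r(\chi F,\chi F)$, the terms with $s$ derivatives on both copies of $F$ cancel. Testing with $\chi^2F$ therefore gives

$$c\|\chi F\|_{H^s}^2+K\|\chi F\|_2^2\le CX\big(\|F\|_{H^{s-1}(D_a)}+T\big),\tag{6.2}$$

with constants independent of $K$.

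Take $a=1$ and $\chi=1$ on $D_{3/4}$. Then $\|F\|_{L^2(D_{3/4})}\le CK^{-1/2}X$. Interpolation between $L^2$ and $H^s$ gives $\|F\|_{H^{s-1}(D_{3/4})}\le CK^{-1/(2s)}X$.

Now apply (6.2) with $a=3/4$ and $\chi=1$ on $D_{1/2}$. We obtain

$$\|F\|_{H^s(D_{1/2})}^2\le CK^{-1/(2s)}X^2+CXT.$$

Choose $K$ large and apply Young's inequality to the last term. □

**Theorem 6.2** *Let $q$ be an elliptic blur and let $(k_h,\epsilon_h)$ be admissible. For every $\bar u\in\mathcal D$, we have $\|\bar u_h-\bar u\|_1\to0$ with probability one.*

**Proof.** Write $\epsilon=\epsilon_h$, $z=k_h*v_h$ and $\tilde e=(k_h*e_h)^\flat$. By Proposition 2.2, we may assume $\bar u\not\equiv1$.

Each Fourier coefficient of $\tilde e$ has second moment at most $\sigma_e^2h^2$. Hence $E\|\tilde e\|_{H^{-3/2}}^2\le Ch^2$. By Lemma 2.1(a) and (d), almost surely

$$\|\tilde e\|_2=o(\epsilon),\qquad\|\tilde e\|_{H^{-3/2}}=o(\epsilon^2).\tag{6.3}$$

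Fix such an outcome. The rest of the proof is deterministic, and $h$ is assumed small.

*1. Size of the multiplier.* Let $\lambda,\mu$ be as in (2.1). Both $\|Q_h^*\lambda\|_\infty$ and $|\mu|$ are at most $\|q\|_\infty\|\lambda\|_h$. If $\|\lambda\|_h\to0$ along a subsequence, then $\bar u_h\to1$ uniformly along it, contrary to Lemma 2.1(d). Thus $\alpha=\epsilon/\|\lambda\|_h$ is well defined and is $O(\epsilon)$.

Let $g$ be the moving average of $S_h\bar u$ over squares of side $c\epsilon$. Since $q$ is Lipschitz, $\|Q_hg-z\|_h\le\epsilon/2$ for a small fixed $c$. Also $g\le(c\epsilon)^{-2}$. By (2.1),

$$C\log(1/\epsilon)\ge\mathcal I(g)\ge\int g\log\bar u_h=\mathcal I(\bar u_h)+\langle\lambda,Q_h(g-\bar u_h)\rangle_h\ge\frac\epsilon2\|\lambda\|_h.$$

We conclude that

$$\frac{c\,\epsilon^2}{\log(1/\epsilon)}\le\alpha\le C\epsilon.\tag{6.4}$$

*2. A differential equation.* Split $\tilde e=e'+e''$, where $e'$ contains the frequencies $|n|\le\epsilon^{-1/2}$. Using (6.3), the Cauchy–Schwarz inequality and $s\ge3$, we get

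$$\|e'\|_2\le C\epsilon^{5/4},\qquad\|q^+*e''\|_\infty\le C\epsilon^2\Big(\sum_{|n|>\epsilon^{-1/2}}|n|^{-3}\Big)^{1/2}\le C\epsilon^{9/4}.$$

Put $\phi=\mu+q^+*(\lambda^\flat-e''/\alpha)\in H^s$. Since $q$ is Lipschitz, $\|Q_h^*\lambda-q^+*\lambda^\flat\|_\infty\le Ch\epsilon/\alpha$. By (6.4) and $h=o(\epsilon^2)$, it follows that

$$\bar u_h=e^{\phi+\omega},\qquad\|\omega\|_\infty\to0,\qquad\alpha|\mu|+\alpha\|\phi\|_{H^s}\le C\epsilon.\tag{6.5}$$

The second relation in (2.1) gives

$$\alpha\lambda^\flat-e''=q*(S_h\bar u-\bar u_h)+\xi,\qquad\|\xi\|_2\le\|e'\|_2+Ch\le C\epsilon^{5/4}.$$

Set $\Xi=q^+*\xi$. By (6.1), for all $\zeta\in H^s$,

$$\alpha B(\phi-\mu,\zeta)+\int(\bar u_h-S_h\bar u)\zeta=B(\Xi,\zeta).\tag{6.6}$$

*3. Choice of a point.* By (6.4), the functions

$$m_h=|S_h\bar u-\bar u|+\alpha^{-1}\sum_{|\beta|\le s}|\partial^\beta\Xi|^2$$

tend to zero in $L^1$. The weak type inequality shows that their Hardy–Littlewood maximal functions $Mm_h$ tend to zero in measure. Every sequence of mesh sizes tending to zero therefore has a subsequence along which $Mm_h\to0$ almost everywhere. It suffices to prove convergence along such a subsequence.

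Fix a Lebesgue point $x_0$ of $\bar u$ with $b=\bar u(x_0)>0$ and $Mm_h(x_0)\to0$. We show that $\phi(x_0)\to\log b$.

Let $\operatorname{osc}(r)$ be the mean of $|\bar u-b|$ on $x_0+D_r$. It tends to zero with $r$. For $0<r<1/2$, put

$$\Lambda=r^{2s}/\alpha,\qquad F_r(y)=\Lambda^{-1}\big(\phi(x_0+ry)-\log b\big),\qquad X(r)=\|F_r\|_{H^s(D_1)}.$$

For $Z\in H_0^s(D_1)$, insert $\zeta(x)=Z((x-x_0)/r)$ into (6.6) and divide by $r^2$. This gives

$$B_r(F_r,Z)+\int_{D_1}pF_rZ=r^{-2}\int\big[S_h\bar u-be^\omega+\alpha(\mu-\log b)\big]\zeta+r^{-2}B(\Xi,\zeta),\tag{6.7}$$

where

$$p=be^{\omega(x_0+r\,\cdot)}\,\frac{e^{\Lambda F_r}-1}{F_r}\ \ge\ \frac{b/2}{\Lambda^{-1}+|F_r|}.\tag{6.8}$$

The quotient is read as $\Lambda$ where $F_r=0$. The inequality uses $(e^y-1)/y\ge1/(1+|y|)$.

The last term of (6.7) has modulus at most

$$Cr^{-2}\cdot r\big(\alpha Mm_h(x_0)\big)^{1/2}\cdot r^{1-s}\|Z\|_{H^s}=C\big(Mm_h(x_0)/\Lambda\big)^{1/2}\|Z\|_{H^s}.$$

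For the other term on the right we use $H^s(D_1)\subset L^\infty$. Whenever $\Lambda\ge1$, the right side of (6.7) is thus bounded in modulus by

$$C\big(\operatorname{osc}(r)+\delta_h\big)\|Z\|_{H^s},$$

where $\delta_h\to0$ does not depend on $r$.

*4. Iteration over scales.* By (6.8) and the Sobolev embedding, there are $\Lambda_0\ge1$ and $X_0>0$, depending only on $b$ and $P$, such that $p\ge K$ whenever $\Lambda\ge\Lambda_0$ and $X(r)\le X_0$. Put $r_h=(\Lambda_0\alpha)^{1/(2s)}$, so that $r_h\to0$.

Since $F_{r/2}(y)=2^{2s}F_r(y/2)$, we have $X(r/2)\le2^{2s+1}\|F_r\|_{H^s(D_{1/2})}$. Lemma 6.1 now gives

$$X(r/2)\le\tfrac12X(r)+C_1\big(\operatorname{osc}(r)+\delta_h\big)\qquad\text{if }r_h\le r<\tfrac12,\quad X(r)\le X_0.\tag{6.9}$$

Let $0<\eta<X_0$. Fix $r_*<1/2$ such that $C_1\operatorname{osc}(r)\le\eta/4$ for $r\le r_*$. For small $h$ we have $C_1\delta_h\le\eta/4$, and there is $j\ge0$ with $2^jr_h\in(r_*/2,r_*]$. By (6.5),

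$$X(2^jr_h)\le C(r_*,b)\,\epsilon\le\eta$$

for small $h$. Applying (6.9) $j$ times yields $X(r_h)\le\eta$. Hence

$$|\phi(x_0)-\log b|=\Lambda_0|F_{r_h}(0)|\le C\Lambda_0\eta.$$

As $\eta$ is arbitrary, $\bar u_h(x_0)\to\bar u(x_0)$.

This holds almost everywhere on $\{\bar u>0\}$. Dominated convergence gives $\|\bar u_h-\bar u\|_1=2\int(\bar u-\bar u_h)_+\to0$. □

## 7 Practical Aspects

The failure in Theorem 5.1 is caused by the entropy criterion, since the data do permit consistent restoration. Let $M_h\to\infty$ so slowly that

$$\epsilon_h\sum_{|n|_\infty\le M_h}|\hat q(n)|^{-1}\to0.$$

By Lemma 2.1(c) and (d), the Fejér mean of order $M_h$ of $\bar u_h$ converges to $\bar u$ in $L^1$ almost surely, for every blur and every image. Smoothing the output thus repairs the method. For a blur of mixed type, no admissible smoothing of the input does so.

Our results are asymptotic and concern the periodic model. For the numerical behaviour of the method at a fixed resolution, see [11, 12]. Theorem 5.1 gives divergence along a subsequence for parameters fixed in advance, and does not cover tolerances selected from the data. We have not determined whether finite entropy is needed for the circular mask or for Gaussian blur.
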